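# The Asymptotic Approximation Order of Polynomial Matrix Factorization on Generic Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic matrix factorization fits a curved patch to data by optimizing both a polynomial map and the latent coordinates of the points. This paper determines, to leading order in the degree, how much accuracy is gained by optimizing the coordinates. Consider a smooth $d$-dimensional manifold in $\mathbb R^D$ whose Taylor coefficients at a point are generic, and let $\lambda=(D/(D-d))^{1/d}$. For every sufficiently large fixed $n$, we prove that the error of the best degree-$n$ factorization on a noiseless patch of radius $h\to0$ lies between $h^{\lambda n+O(1)}$ and $h^{\lambda n-O(n^{1-1/(2d)})}$. Local polynomial fitting has error of order $h^{n+1}$, so the exponent is asymptotically multiplied by $\lambda$, which is $\sqrt3$ for surfaces in $\mathbb R^3$. Thus the parameter count conjectured for curves by Rababah and by Höllig and Koch is asymptotically correct for generic manifolds of every dimension and codimension. The proof combines a greedy matching bound for multilevel Toeplitz matrices with a construction of real solutions from complex ones.

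## 1 Introduction

Many methods for learning a manifold approximate it locally by the image of a polynomial map. Let $X=(x_1,\dots,x_m)\in\mathbb R^{D\times m}$ be the data, and let $\Phi=(\tau_1,\dots,\tau_m)\in\mathbb R^{d\times m}$ be latent coordinates. Let the $i$-th column of $T_n(\Phi)$ list the monomials of degree at most $n$ in $\tau_i$. *Polynomial matrix factorization* (PMF) is the problem
$$
\inf_{R,\Phi}\|X-RT_n(\Phi)\|_{\rm F}^2=\inf_{\deg P\le n}\ \sum_{i=1}^m\operatorname{dist}^2\big(x_i,P(\mathbb R^d)\big),\tag{1}
$$
where $P:\mathbb R^d\to\mathbb R^D$ is polynomial. The case $n=1$ is principal component analysis. The case $n=2$ is the quadratic matrix factorization of Zhai, Chen and Sun [1], who also normalize $\Phi$ by an affine change of coordinates.

Moving least squares [2] and local polynomial estimators [3] also fit polynomials, but they obtain the coordinates by projecting onto a plane. Their approximation error on a patch of radius $h$ is of order $h^{n+1}$. The authors of [1] observed that their method outperforms moving least squares of the same degree, and suggested that updating $\Phi$ is the reason.

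Free coordinates can indeed change the exponent. The best quadratic graph over the $z$-axis approximates the curve $(z,z^2+z^3)$ to order three, whereas the quadratic curve $(\tau-\tau^2/2,\tau^2)$ approximates it to order four. In general, a map of degree $n$ has $D\binom{n+d}{d}$ coefficients, and contact through degree $r$ imposes $(D-d)\binom{r+d}{d}$ conditions. This suggests an order of about $\lambda n$, where
$$
\lambda=\Big(\frac{D}{D-d}\Big)^{1/d}.\tag{2}
$$
Counting leaves two difficulties. The conditions may be dependent, and even independent nonlinear conditions may have no real solution.

We prove that (2) is the correct constant for generic manifolds, for all $1\le d<D$. There are three parts. First, we show that the linearized contact conditions are independent up to degree $(\lambda-o(1))n$. Second, we show that the nonlinear conditions have a real solution in the same range. Third, we show that no choice of $R$ and $\Phi$, however degenerate, has order above $\lambda n+O(1)$.

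### 1.1 Related Work and Paper Organization

For curves, the gain from reparametrization is a classical subject in geometric design. De Boor, Höllig and Sabin [4] obtained order six with planar cubics. Rababah [5] and Höllig and Koch [6] conjectured the order $n+1+\lfloor(n-1)/(D-1)\rfloor$ in $\mathbb R^D$, and Rababah proved the order $n+1+\lfloor(n+1)/(2D-1)\rfloor$. Under suitable nondegeneracy assumptions, the planar conjecture was proved for $n\le5$ in [7], studied through a count of complex solutions in [8], and confirmed in all degrees by Kozak [9].

Less is known for $d\ge2$. Mørken [10] obtained order four with quadratic surfaces in $\mathbb R^3$. We know of no earlier determination of the growth rate of the order for any pair $(d,D)$ with $d\ge2$. The linearized problem resembles multivariate Padé approximation, where exact rank questions are connected to Fröberg's conjecture [11]. We avoid those questions by first estimating the rank up to a lower-order error.

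Several of our tools have precedents. Isolating one term of a determinant by a matching is the idea behind acyclic matchings [12]. Differentiating a relation at a general point is a standard Wronskian argument. The rescaling in Section 4 is in the spirit of Viro's patchworking [13].

Section 2 states the main result and the contact equations. Section 3 studies their linearization, and Section 4 solves them over the reals. Section 5 proves the lower bound on the error. Section 6 treats finite samples, and Section 7 concludes. Two auxiliary proofs are in the Appendix.

### 1.2 Notation

Write $e=D-d$, so that $\lambda=(1+d/e)^{1/d}$. For fixed $e$, this number is strictly decreasing in $d$. In particular, $\lambda\le\sqrt3$ when $d\ge2$.

We sometimes give the variables positive integer weights $w_i$, and then $\tau^\alpha$ has degree $|\alpha|=\sum_iw_i\alpha_i$. Let $\mathcal P_n$ be the space of polynomials of degree at most $n$. The projection $\pi_{n,r}$ keeps the monomials with $n<|\alpha|\le r$ and acts componentwise on vectors. The target of a map defined using $\pi_{n,r}$ is the range of this projection.

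Let $\mathcal J_r$ be the space of polynomial maps $\mathbb R^d\to\mathbb R^e$ of ordinary degree at most $r$. We write $\nabla$ for the Jacobian matrix and $B_h$ for the ball of radius $h$ about $0\in\mathbb R^d$. The *corank* of a linear map is the codimension of its image. *Generic* means outside a proper algebraic subset. Constants in estimates involving $n\to\infty$ depend only on $d$, $e$ and the weights. Standard facts about semialgebraic sets can be found in [14].

## 2 Approximation Order of Polynomial Matrix Factorization

Write the manifold locally as a graph $\{(z,f(z))\}$, where $f:\mathbb R^d\to\mathbb R^e$ is smooth near the origin. The population version of (1) is
$$
E_n(h)^2=\inf_{\deg P\le n}\ \frac1{\operatorname{vol}B_h}\int_{B_h}\operatorname{dist}^2\big((z,f(z)),P(\mathbb R^d)\big)\,dz .
$$
The map $P$ may depend on $h$ and need not be an immersion.

**Theorem 1.** *Fix $1\le d<D$. There are constants $C$ and $n_0$, depending only on $d$ and $D$, with the following property. Let $n\ge n_0$ and*
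$$
r_-=\big\lfloor\lambda n-Cn^{1-1/(2d)}\big\rfloor,\qquad r_+=\lceil\lambda n+C\rceil .
$$
*If the Taylor polynomial of $f$ of degree $r_+$ at the origin is generic, then:*

*(i) There is a real polynomial map $P=(\varphi,\psi):\mathbb R^d\to\mathbb R^d\times\mathbb R^e$ of degree at most $n$ such that $\varphi(0)=0$, $\nabla\varphi(0)$ is invertible, and*
$$
\psi(\tau)=f(\varphi(\tau))+O(\|\tau\|^{r_-+1})\qquad\text{as }\tau\to0.
$$

*(ii) There are $c_1,c_2>0$, depending on $f$ and $n$, such that for all sufficiently small $h$,*
$$
c_1h^{r_+}\le E_n(h)\le c_2h^{r_-+1}.
$$

The proof is completed in Section 5. Most of the work concerns (i).

### 2.1 The Contact Equations

Once $\varphi$ is chosen, $\psi$ can match all terms of $f\circ\varphi$ through degree $n$. It remains to make the next terms vanish. For $f\in\mathcal J_r$, we therefore study
$$
\pi_{n,r}(f\circ\varphi)=0,\qquad \varphi\in\mathcal P_n^d,\quad\varphi(0)=0.\tag{3}
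$$
A solution is *regular* if $\nabla\varphi(0)$ is invertible and the derivative
$$
\delta\longmapsto\pi_{n,r}\big((\nabla f\circ\varphi)\,\delta\big),\qquad\delta\in\mathcal P_n^d,\quad\delta(0)=0,\tag{4}
$$
is surjective. Regular solutions persist under small changes of $f$, by the implicit function theorem.

Our induction uses (3) with arbitrary weights, and also with $k\le d$ latent variables. Let $\mathcal I$ be the set of complex pairs $(f,\varphi)$ satisfying (3) for which the $d\times k$ matrix $\nabla\varphi(0)$ has rank $k$.

**Lemma 2.** *The variety $\mathcal I$ is smooth and irreducible. Every nonempty Zariski open subset of $\mathcal I$ contains real points arbitrarily close to any given real point of $\mathcal I$.*

The proof is in the Appendix. We will solve (3) in the range
$$
n\ge n_0,\qquad n<r\le\lambda n-Cn^{1-1/(2d)}.\tag{5}
$$
For a fixed $b\ge0$, any statement proved in this range also applies to $(n-b,r-b)$ after enlarging $C$ and $n_0$. We do this finitely many times without further comment.

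## 3 Rank of the Linearized Problem

Throughout this section $d\ge2$. We first replace the Jacobian in (4) by a matrix with independent polynomial entries. We use the normalized matching property of products of chains [15], [16], in its equivalent coupling form.

**Lemma 3** ([15], [16]). *Grade the box $\{0,\dots,N\}^d$ by the sum of the coordinates. For any two nonempty levels $\ell<a$, there is a random pair $(\beta,\mu)$ such that $\beta$ is uniform on level $\ell$, $\mu$ is uniform on level $a$, and $\beta\le\mu$ coordinatewise.*

**Theorem 4.** *Let all weights equal one, let $r=\lfloor\lambda n\rfloor$, and work over any infinite field. There is an $e\times d$ matrix $G$ with entries in $\mathcal P_n$ such that the map*
$$
\delta\longmapsto\pi_{n,r}(G\delta),\qquad\delta\in\mathcal P_n^d,
$$
*has corank $O(n^{d-1/2})$.*

*Proof.* The matrix of this map has rows $(j,\mu)$, with $1\le j\le e$ and $n<|\mu|\le r$. We keep only the columns $(i,\beta)$ with $1\le i\le d$ and $1\le|\beta|\le n-1$. Since $e(\lambda^d-1)=d$, the number of rows exceeds the number of columns by at most $O(n^{d-1})$.

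The entry in row $(j,\mu)$ and column $(i,\beta)$ is the coefficient of $\tau^{\mu-\beta}$ in $G_{ji}$. Regard these coefficients as indeterminates. We obtain a bipartite graph whose edges are colored by the triples $(j,i,\mu-\beta)$. Edges of the same color have no common endpoint.

*Step 1: greedy matchings give nonzero minors.* Take any ordered list of colors. For each color in turn, select all its edges whose two endpoints are still unmatched. Let $M$ be the resulting matching, and consider the minor on its rows and columns.

No other perfect matching $M'$ of these rows and columns has the same number of edges of each color as $M$. To see this, suppose it does, and that $M'$ and $M$ agree on all colors before a given one. The edges of $M'$ of that color avoid all earlier edges of $M$, so the greedy rule selects them. The two matchings have equally many edges of that color, so they agree on it too. By induction, $M'=M$.

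The monomial belonging to $M$ thus has coefficient $\pm1$ in the minor. Hence some $G$ gives rank at least $|M|$.

*Step 2: the order of the colors.* Put $s=r-n$, and note that $r<2n$. First use the $d$ colors $(1,i,n\mathbf e_i)$, where $\mathbf e_i$ is a coordinate vector. They match every column $(i,\beta)$ with $|\beta|\le s$ to the row $(1,\beta+n\mathbf e_i)$. These rows are distinct, because no $\mu$ has two coordinates of size at least $n$.

The *remaining* columns are those with $s<|\beta|\le n-1$. The *remaining* rows are those with $j\ge2$, together with those with $j=1$ and $\mu\in\{0,\dots,n-1\}^d$. If a remaining column and row satisfy $\beta\le\mu$, then $1\le|\mu-\beta|\le n-1$, so they are adjacent.

Next use all colors $(j,i,\alpha)$ with $1\le|\alpha|\le n-1$, in decreasing order of $|\alpha|$. Let $M_1$ be the set of edges selected in this second phase.

*Step 3: an inequality for each pair of levels.* Let $p_a$ be the number of remaining rows with $|\mu|=a$. Let $q_\ell$ be the number of remaining columns with $|\beta|=\ell$. We ignore empty levels. Define:

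- $A(a,\ell)$, the number of edges of $M_1$ with row level $a$ and column level at most $\ell$;
- $B(a,\ell)$, the number of edges of $M_1$ with column level $\ell$ and row level at least $a$.

Consider an edge between a remaining row of level $a$ and a remaining column of level $\ell$. After its color is processed, one of its endpoints is covered by a selected edge with $|\alpha|\ge a-\ell$. Hence either its row is counted by $A(a,\ell)$, or its column is counted by $B(a,\ell)$.

We can choose such an edge at random with both endpoints uniform on their levels. First choose $j$ in proportion to its number of remaining rows at level $a$. Apply Lemma 3 with $N=n-1$ if $j=1$, and with $N=r$ otherwise. Finally choose $i$ uniformly. Level $\ell$ of either box contains every exponent of degree $\ell$, so the column is uniform. A union bound gives
$$
\frac{A(a,\ell)}{p_a}+\frac{B(a,\ell)}{q_\ell}\ge1.\tag{6}
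$$

*Step 4: integration near the diagonal.* Let $p=\sum_ap_a$ and $q=\sum_\ell q_\ell$. Divide $[0,p]$ into consecutive intervals $I_a$ of length $p_a$, in decreasing order of $a$. Divide $[0,q]$ into intervals $J_\ell$ of length $q_\ell$, in increasing order of $\ell$. All these lengths are at most some $\Delta=O(n^{d-1})$.

Regard (6) as an inequality on $I_a\times J_\ell$, and integrate it over the band
$$
\{(t,z)\in[0,p]\times[0,q]:|t-z|\le H\}.
$$
The band has area at least $2H(\min(p,q)-2H)$.

Take an edge of $M_1$, and let $t_0,z_0$ be the left endpoints of its two intervals. It contributes to the first term of (6) only when $t$ is in its row interval and $z\ge z_0$. It contributes to the second only when $z$ is in its column interval and $t\ge t_0$. With $\chi(u)=\min\{\max\{u,0\},2H\}$, its total contribution is therefore at most
$$
\chi(H+t_0-z_0+\Delta)+\chi(H+z_0-t_0+\Delta)\le2H+2\Delta .
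$$
Here we used that $\chi$ is $1$-Lipschitz and $\chi(H+u)+\chi(H-u)=2H$. Consequently,
$$
|M_1|\ge\frac{H}{H+\Delta}\big(\min(p,q)-2H\big).
$$
Take $H=n^{d-1/2}$. Since $p=O(n^d)$ and $q\ge p-O(n^{d-1})$, only $O(n^{d-1/2})$ rows are left unmatched. ∎

Theorem 4 differs from what we need in two ways. Its matrix $G$ need not be a Jacobian, and its corank need not be zero. The next theorem removes both defects.

**Theorem 5.** *For any fixed weights, there are $C$ and $n_0$ such that the following holds in the range (5). There is a real $y\in\mathcal P_n^e$ for which*
$$
\delta\longmapsto\pi_{n,r}(\nabla y\,\delta),\qquad\delta\in\mathcal P_n^d,\quad\delta(0)=0,\tag{7}
$$
*is surjective.*

*Proof.* A constant $\delta$ is mapped to zero, so we may ignore the condition $\delta(0)=0$. Put $r_*=\lfloor\lambda n\rfloor$.

*Step 1: small corank at degree $r_*$.* The matrix entries of (7) are integer linear forms in the coefficients of $y$. A minor that is nonzero at some $y$ in characteristic two is a nonzero integer polynomial, so it is nonzero at some real $y$. We may therefore work over an infinite field of characteristic two.

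Fix $W$ such that every $k_i=W/w_i$ is an even integer. Put $v_i=\tau_i^{k_i}$ and $n'=\lfloor(n-\max_iw_i)/W\rfloor$. Let $G(v)$ be given by Theorem 4 in degree $n'$, and set
$$
y_j(\tau)=\sum_{i=1}^d\tau_iG_{ji}(v).
$$
Then $y\in\mathcal P_n^e$. All derivatives of the $v_i$ vanish, so $\nabla y=G(v)$.

The map (7) with $r=r_*$ is now block diagonal, with one block for each residue class of exponents modulo $(k_1,\dots,k_d)$. Each block is truncated multiplication by $G(v)$. Its rows and columns differ from those of Theorem 4 in only $O(1)$ degrees, hence in $O(n^{d-1})$ rows and columns. There are $O(1)$ blocks, so the total corank is $O(n^{d-1/2})$.

*Step 2: zero corank at degree $r$.* Fix a real $y$ with this corank bound, and let
$$
V=\mathcal P_n^e+\nabla y\,\mathcal P_n^d .
$$
For $u\in\mathbb R^d$, let $\Theta_r(u)$ send $g\in V$ to the list of derivatives $\partial^\alpha g_j(u)$ with $|\alpha|\le r$ and $j\le e$. The corank of $\Theta_r(0)$ equals that of (7). Therefore $\Theta_{r_*}(u)$ has corank $O(n^{d-1/2})$ over the field $\mathbb R(u)$.

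Suppose $\Theta_r(u)$ is not surjective over this field. A relation among its rows is a nonzero differential operator
$$
Lg=\sum_{j\le e}\sum_{|\alpha|\le r}c_{j\alpha}(u)\,\partial^\alpha g_j,\qquad c_{j\alpha}\in\mathbb R(u),
$$
that annihilates $V$. The operators $\partial^\gamma\circ L$ with $|\gamma|\le r_*-r$ also annihilate $V$, and have weighted order at most $r_*$.

These operators are linearly independent over $\mathbb R(u)$. Indeed, order the pairs $(\alpha,j)$ first by a monomial order and then by $j$. If $(\alpha,j)$ is the leading index of $L$, then $(\alpha+\gamma,j)$ is that of $\partial^\gamma\circ L$.

There are at least $c(r_*-r)^d$ such $\gamma$, for a constant $c>0$. Hence $r_*-r=O(n^{1-1/(2d)})$, which contradicts (5) when $C$ is large.

So $\Theta_r(u)$ is surjective at some real point $u$. Since $\mathcal P_n$ is invariant under translations, $y(u+\cdot)$ has the required property. ∎

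## 4 Real Solutions of the Contact Equations

A rank statement such as Theorem 5 gives complex solutions for generic $f$. Over the reals, it gives solutions only on some open set of $f$. We obtain a dense set by induction on $d$, starting from curves.

**Proposition 6.** *Let $d=1$, with weight one. Suppose $n\ge2e+1$ and $n<r\le(1+1/e)n-e-2$. If the Taylor coefficients of $f$ of degrees $2,\dots,e+1$ form a basis of $\mathbb R^e$, then (3) has a regular real solution.*

The proof is in the Appendix.

For the induction, we combine two latent variables into one complex variable and expand in angular frequencies. After a rescaling, positive and negative frequencies decouple. The positive frequencies satisfy a complex system, and the negative frequencies satisfy its conjugate. Only frequency zero must be solved over the reals, and it involves one variable fewer.

**Theorem 7.** *Fix $d,e\ge1$ and any weights. There are $C$ and $n_0$ such that, in the range (5), equation (3) has a regular real solution for generic $f\in\mathcal J_r$.*

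*Proof.* The set of $f$ with a regular real solution is open and semialgebraic. It suffices to prove that it is dense, since its complement then lies in a proper algebraic subset.

Fix $e$ and induct on $d$. For $d=1$ with weight $w$, apply Proposition 6 to $\lfloor n/w\rfloor$ and $\lfloor r/w\rfloor$. If these are equal, there are no equations.

Let $d\ge2$, and let $\mathcal O\subset\mathcal J_r$ be a nonempty open set. In Steps 1 and 2 we assume that $w_1=w_2=\omega$.

*Step 1: the nonnegative frequencies.* Put
$$
\zeta=\tau_1+\mathrm i\tau_2,\qquad\rho=\zeta\bar\zeta,\qquad v=(\rho,\tau_3,\dots,\tau_d).
$$
The $d$ variables $(\zeta,v)$ are algebraically independent and have weights $(\omega,2\omega,w_3,\dots,w_d)$. Consider the equation
$$
\pi_{n,r}\,f\big(\varphi_0(v)+\varphi_+(\zeta,v)\big)=0.\tag{8}
$$
Here $\varphi_0$ and $\varphi_+$ are $d$-tuples of degree at most $n$, with $\varphi_0(0)=0$ and $\varphi_+$ divisible by $\zeta$. Equation (8) has two parts: $\pi_{n,r}(f\circ\varphi_0)=0$, and the vanishing of the terms divisible by $\zeta$. Let $\eta\in\mathbb C^d$ be the coefficient of the monomial $\zeta$ in $\varphi_+$.

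Let $\mathcal I_0$ be the variety of Lemma 2 for the $d-1$ variables $v$. Call $(f,\varphi_0)\in\mathcal I_0$ *extendable* if (8) has a complex solution $\varphi_+$ at which the derivative of the second part, with respect to the coefficients of $\varphi_+$ other than $\eta$, is surjective.

An extendable pair exists. Take $\varphi_0=(0,v)$ and $\varphi_+=(\zeta,0)$. Let $f$ be the map $y$ given by Theorem 5 for the variables $(\zeta,v)$ and the degrees $(n-\omega,r-\omega)$. Then (8) holds because $\deg y\le n$. The derivative in the direction $\zeta\delta$, where $\delta(0)=0$, is
$$
\zeta\,\pi_{n-\omega,r-\omega}(\nabla y\,\delta),
$$
and this is surjective.

By the holomorphic implicit function theorem, all nearby points of $\mathcal I_0$ are extendable. The extendable pairs form a constructible set, by Chevalley's theorem. Since $\mathcal I_0$ is irreducible, they contain a nonempty Zariski open subset.

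Now apply the induction hypothesis to the restriction $f(0,\cdot)$. This is allowed because the constant $\lambda$ for dimension $d-1$ is larger than that for $d$, and restriction is an open map on $\mathcal J_r$. We obtain a real pair $(f,\varphi_0)\in\mathcal I_0$ with $f\in\mathcal O$, at which the first part of (8) has surjective derivative in $\varphi_0$. These conditions are open. By Lemma 2 we may therefore assume that the pair is also extendable.

Choose a corresponding $\varphi_+$. By the implicit function theorem, $\eta$ can be varied over an open subset of $\mathbb C^d$ while (8) and surjectivity are preserved. Since $\nabla\varphi_0(0)$ has rank $d-1$, we may thus assume that
$$
\operatorname{Re}\eta,\quad\operatorname{Im}\eta,\quad\partial_{\tau_3}\varphi_0(0),\ \dots,\ \partial_{\tau_d}\varphi_0(0)\quad\text{are linearly independent.}\tag{9}
$$

*Step 2: adding the conjugate frequencies.* For real $\varphi_0$, complex $\varphi_+$ and real $\varepsilon\ne0$, set
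$$
\varphi^\varepsilon=\varphi_0(v)+\varphi_+(\varepsilon\zeta,v)+\bar\varphi_+(\varepsilon\bar\zeta,v),
$$
where $\bar\varphi_+$ has the conjugate coefficients. The variable $\rho$ is not rescaled. We have the graded decomposition
$$
\mathbb C[\tau]=\mathbb C[v]\oplus\bigoplus_{k\ge1}\big(\zeta^k\mathbb C[v]\oplus\bar\zeta^k\mathbb C[v]\big).
$$
Hence $(\varphi_0,\varphi_+)\mapsto\varphi^\varepsilon$ is a real linear isomorphism onto the space of unknowns in (3).

With independent variables $\xi$ and $\xi'$, expand
$$
f\big(\varphi_0(v)+\varphi_+(\xi,v)+\bar\varphi_+(\xi',v)\big)=\sum_{a,b\ge0}\xi^a\xi'^{\,b}F_{a,b}(v).
$$
The component of $f\circ\varphi^\varepsilon$ in $\zeta^k\mathbb C[v]$ is
$$
\varepsilon^k\zeta^k\sum_{b\ge0}\varepsilon^{2b}\rho^bF_{k+b,b}(v).
$$
A real polynomial vanishes exactly when its components with $k\ge0$ vanish. Dividing the $k$-th component by $\varepsilon^k$, we see that (3) for $\varphi^\varepsilon$ is equivalent to
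$$
\Psi_\varepsilon(\varphi_0,\varphi_+):=\pi_{n,r}\sum_{k,b\ge0}\varepsilon^{2b}\zeta^k\rho^bF_{k+b,b}(v)=0.\tag{10}
$$
We regard $\Psi_\varepsilon$ as a map between real vector spaces. Its component with $k=0$ is real, and its other components are complex.

The map $\Psi_\varepsilon$ is polynomial in $\varepsilon$, and $\Psi_0$ is the left side of (8). At the solution from Step 1, the derivative of $\Psi_0$ is block triangular with two surjective diagonal blocks. The implicit function theorem gives nearby solutions of (10) for small $\varepsilon\ne0$, still with surjective derivative.

For $\varepsilon\ne0$, equations (10) and (3) differ by invertible linear changes of the unknowns and the equations. So (4) is surjective at $\varphi^\varepsilon$. The columns of $\nabla\varphi^\varepsilon(0)$ are
$$
2\varepsilon\operatorname{Re}\eta,\quad-2\varepsilon\operatorname{Im}\eta,\quad\partial_{\tau_3}\varphi_0(0),\ \dots,\ \partial_{\tau_d}\varphi_0(0).
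$$
They are independent, because (9) is an open condition. Thus $\varphi^\varepsilon$ is a regular real solution.

*Step 3: arbitrary weights.* Put $u_1=\tau_1^{w_2}$, $u_2=\tau_2^{w_1}$, and $u_i=\tau_i$ for $i\ge3$. The variables $u_1$ and $u_2$ have equal weights. Steps 1 and 2 give $f\in\mathcal O$ and a regular real solution $\varphi(u)$.

Write $\mathbb R[\tau]=\bigoplus_\beta\tau^\beta\mathbb R[u]$, where $0\le\beta_1<w_2$, $0\le\beta_2<w_1$, and the other $\beta_i$ vanish. For each $\beta\ne0$, consider the condition that
$$
\delta\longmapsto\pi_{n-|\beta|,\,r-|\beta|}\big((\nabla f\circ\varphi)\,\delta\big)\tag{11}
$$
is surjective, where $\delta$ ranges over $d$-tuples of polynomials in $u$ of degree at most $n-|\beta|$ with $\delta(0)=0$.

This condition is Zariski open on the variety $\mathcal I$ for the variables $u$. By Theorem 5, it holds at some pair with $\varphi(u)=u$ and $f=y$. By Lemma 2, we can perturb our real pair so that all these conditions hold, while $f$ stays in $\mathcal O$ and $\varphi$ stays regular.

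Now $\varphi(u(\tau))$ solves (3) in the variables $\tau$. Its derivative (4) is block diagonal over $\beta$. The block with $\beta=0$ is surjective by regularity. By (11), the other blocks are surjective even when the coefficients of the monomials $\tau^\beta$ are held fixed. We may therefore prescribe small values for those coefficients and still solve (3), with surjective derivative.

For each $i$ with $u_i\ne\tau_i$, the monomial $\tau_i$ is one of the $\tau^\beta$. Prescribe its coefficient to be $\varepsilon\,\partial_{u_i}\varphi(0)$. If there are $k$ such indices, the linear part of the resulting solution has determinant
$$
\varepsilon^k\big(\det\nabla_u\varphi(0)+o(1)\big).
$$
This is nonzero for small $\varepsilon\ne0$, so the solution is regular. ∎

## 5 A Lower Bound on the Error

Counting the equations in (3) does not by itself bound $E_n(h)$ from below, since the best maps could degenerate as $h\to0$. The following theorem allows for this.

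**Theorem 8.** *Let $\mathcal F$ be a semialgebraic family, of dimension $p$, of polynomial maps $\mathbb R^d\to\mathbb R^D$ of degree at most $n$. Suppose $r\ge1$ and*
$$
e\binom{r+d}{d}>p+d+1.\tag{12}
$$
*For generic $g\in\mathcal J_r$, there are $c,h_0>0$ such that for all $h<h_0$ and $P\in\mathcal F$,*
$$
\operatorname{vol}\big\{z\in B_h:\operatorname{dist}\big((z,g(z)),P(\mathbb R^d)\big)<ch^r\big\}\le\tfrac12\operatorname{vol}B_h.\tag{13}
$$

*Proof.* Fix nodes $\xi_k\in B_1$ that are unisolvent for interpolation in degree $r$. Let $Y_P(z)=\{y:(z,y)\in P(\mathbb R^d)\}$. Consider the tuples
$$
(P,z,\sigma,\tilde g)\in\mathcal F\times\mathbb R^d\times(0,\infty)\times\mathcal J_r
$$
such that, for every $k$, the set $Y_P(z+\sigma\xi_k)$ is finite and contains $\tilde g(z+\sigma\xi_k)$. They form a semialgebraic set with finite fibers over $(P,z,\sigma)$. Its projection $S\subset\mathcal J_r$ has dimension at most $p+d+1$. By (12), the closure of $S$ lies in a proper algebraic subset. We show that this closure contains every $g$ for which the conclusion fails.

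For such a $g$, there is a sequence of triples $(c,h,P)$ violating (13), with $c,h\to0$. Let $K$ be one plus the Lipschitz constant of $g$ on $B_1$. Define
$$
A=\{z:\|y-g(z)\|\le Kch^r\text{ for some }y\in Y_P(z)\}.
$$
The boundary of $A$ has dimension less than $d$. So does the set of $z$ with $Y_P(z)$ infinite, because $P(\mathbb R^d)$ has dimension at most $d$. Both sets belong to fixed semialgebraic families. Their union therefore lies in the zero set $Z$ of a nonzero polynomial whose degree is bounded in terms of $d,D,n,r$.

We use Wongkew's tube estimate [17]. For $\kappa\le1$, the points of $B_1$ within distance $\kappa$ of the zero set of a nonzero polynomial have volume at most $C'\kappa$, where $C'$ depends only on $d$ and the degree. Choose $\kappa>0$, uniformly along the sequence, so that the $\kappa h$-neighborhood of $Z$ covers less than half of $B_h$.

Since (13) fails, some $z\in B_h$ has $\operatorname{dist}(z,Z)>\kappa h$ and belongs to the set in (13). This $z$ lies within distance $ch^r$ of $A$, and eventually $ch^r<\kappa h$. The ball of radius $\kappa h$ about $z$ meets $A$ and misses its boundary, so it lies in $A$. All fibers $Y_P$ over this ball are finite.

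At each node $z+\kappa h\xi_k$, choose a value in $Y_P$ within $Kch^r$ of the value of $g$. Let $\tilde g\in S$ interpolate these values. After division by $h$, the nodes are a bounded translate of a fixed unisolvent set. Hence the coefficients of degree $j$ of $\tilde g-g$ are $O(ch^{r-j})$ for $j\le r$. Thus $\tilde g\to g$. ∎

*Proof of Theorem 1.* Apply Theorem 7, with all weights one and $r=r_-$, to the Taylor polynomial of $f$. Let $\varphi$ be the resulting solution, and let $\psi$ be the Taylor polynomial of $f\circ\varphi$ of degree $n$. This proves (i). Since $\varphi$ is a local diffeomorphism, for small $h$ we have
$$
\sup_{z\in B_h}\operatorname{dist}\big((z,f(z)),P(\mathbb R^d)\big)\le c_2h^{r_-+1}.\tag{14}
$$
This gives the upper bound in (ii).

For the lower bound, let $\mathcal F$ contain all maps of degree at most $n$. Then $p\le D(n+d)^d/d!$, whereas
$$
e\binom{r_++d}{d}\ge\frac{D(n+C/\lambda)^d}{d!}.
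$$
So (12) holds with $r=r_+$ when $C$ is large. Apply Theorem 8 to the Taylor polynomial $g$ of $f$ of degree $r_+$. On $B_h$ we have $f-g=O(h^{r_++1})$. For small $h$, every $P$ therefore has error at least $ch^{r_+}/2$ on at least half of $B_h$. ∎

## 6 Applications to Manifold Learning

The genericity assumption is satisfied after an arbitrarily small perturbation. Given any smooth $f$, Fubini's theorem shows that, for almost every $g\in\mathcal J_{r_+}$, Theorem 1 applies to $f+g$ at almost every base point.

The same exponents govern the finite-sample objective (1). Let $z_1,\dots,z_m$ be independent and uniform on $B_h$, and let $x_i=(z_i,f(z_i))$. Write $\mathcal L_{\rm PMF}$ for the value of (1) divided by $m$. Write $\mathcal L_{\rm graph}$ for the same quantity when $P$ is restricted to polynomial graphs over an arbitrary plane. These are the maps $\tau\mapsto U(\tau,\psi(\tau))$ with $U$ orthogonal and $\deg\psi\le n$.

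**Proposition 9.** *Let $2\le d<D$, let $n$ be sufficiently large in terms of $d$ and $D$, and let the Taylor polynomial of $f$ of degree $r_+$ be generic. There are $a_1,a_2>0$, depending on $f$ and $n$, and $b_1,b_2>0$, depending only on $d,D,n$, such that the following holds. For each sufficiently small $h$, with probability at least $1-b_1\exp(-b_2m)$,*
$$
a_1h^{2r_+}\le\mathcal L_{\rm PMF}\le a_2h^{2r_-+2},\qquad a_1h^{2n+2}\le\mathcal L_{\rm graph}\le a_2h^{2n+2}.
$$

*Proof.* The upper bounds follow from (14) and Taylor's theorem, and hold for every sample.

The family of graphs has dimension at most $e\binom{n+d}{d}+D^2$. Since $d\ge2$, it satisfies (12) with $r=n+1$ for large $n$. The family of all maps satisfies (12) with $r=r_+$. Thus (13) holds in both cases, for the corresponding Taylor polynomial $g$ of $f$.

The sets in (13) belong to a semialgebraic family, so their Vapnik–Chervonenkis dimension is bounded in terms of $d,D,n$ [18, Ch. 5]. By the uniform convergence theorem of [19], with the stated probability their empirical frequencies all differ from their probabilities by at most $1/4$. On this event, every admissible $P$ misses at least $m/4$ of the points $(z_i,g(z_i))$ by $ch^r$ or more. Replacing $g$ by $f$ changes these distances by $O(h^{r+1})$. ∎

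The separation therefore appears at a sample size independent of $h$. It is largest in low codimension: $\lambda=(d+1)^{1/d}$ for hypersurfaces, whereas $\lambda<1+1/(D-d)$ whenever $d\ge2$.

## 7 Concluding Remarks

We have shown that degree-$n$ polynomial matrix factorization has approximation order $(1+o(1))\,n\,(D/(D-d))^{1/d}$ on generic manifolds, for fixed $d$ and $D$ as $n\to\infty$. To leading order, every coefficient of the polynomial map can be used to meet one contact condition, and this can be done with real coefficients.

Three questions remain open. First, our bounds do not determine the exact order at a given degree, and in particular they make no claim about $n=2$. It is natural to ask whether the gap $O(n^{1-1/(2d)})$ can be reduced to $O(1)$, as Proposition 6 does for curves. Second, our constants depend on the manifold and the degree. Quantitative versions would be needed to weigh the gain against noise. Third, the results concern the optimal value of (1). They do not show that alternating minimization reaches it.

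## Appendix

### A. Proof of Lemma 2

The maps $\varphi$ with $\varphi(0)=0$ and $\operatorname{rank}\nabla\varphi(0)=k$ form a Zariski open subset of an affine space. Fix such a $\varphi$, and let $\sigma$ be a local analytic left inverse of it.

Let $q$ be an $e$-tuple in the range of $\pi_{n,r}$, and let $f$ be the Taylor polynomial of $q\circ\sigma$ of ordinary degree $r$. Every term of $f\circ\varphi-q$ has ordinary degree above $r$, and hence weighted degree above $r$. So the linear map $f\mapsto\pi_{n,r}(f\circ\varphi)$ is surjective.

Its kernels therefore form a vector bundle over an irreducible smooth base. The total space of this bundle is $\mathcal I$, which proves the first assertion.

Near a real point, choose a nonzero maximal minor of this linear map. Cramer's rule identifies a Zariski open neighborhood of the point with an open subset of an affine space, by rational maps with real coefficients. A nonzero complex polynomial cannot vanish on a nonempty open subset of real affine space. This proves the second assertion. ∎

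### B. Proof of Proposition 6

Affine terms of $f$ do not affect (3). Removing them and applying an invertible linear map of $\mathbb R^e$, we may assume that
$$
f_j(z)=z^{j+1}+O(z^{e+2}),\qquad1\le j\le e .
$$
The functions $f_j^\varepsilon(z)=\varepsilon^{-j-1}f_j(\varepsilon z)$ depend polynomially on $\varepsilon$, and $f_j^0(z)=z^{j+1}$. If $\varphi$ is a regular solution for $f^\varepsilon$ with $\varepsilon\ne0$, then $\varepsilon\varphi$ is one for $f$. Since regular solutions persist, it suffices to find one for $f^0$.

Let $q=\lfloor(n-1)/e\rfloor\ge2$ and $\varphi(\tau)=\tau+\tau^q$. The hypotheses give
$$
eq+1\le n<r\le(e+1)q-1.
$$
The powers $\varphi^2,\dots,\varphi^e$ have degree at most $n$. The power $\varphi^{e+1}$ has one term of degree $(e+1)q>r$, and its other terms have degree at most $eq+1\le n$. So $\varphi$ solves (3), and $\varphi'(0)=1$.

The rows of (4) are indexed by $(j,a)$ with $1\le j\le e$ and $n<a\le r$. The entry in column $\tau^i$ is $j+1$ times the coefficient of $\tau^{a-i}$ in $\varphi^j$. It vanishes for $i<a-jq$ and is nonzero for $i=a-jq$. The pivot positions $a-jq$ lie in $\{2,\dots,n\}$, and they are distinct because $r-n<q$. The rows are therefore independent, and $\varphi$ is regular. ∎
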